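# Dividing the Work of a Team: Inductive Inference of Indexed Families with Anomalies by Specialists

Claude

*Autonomous unpublished manuscript*

**Abstract**

A union of $n$ learnable indexed families can be learned from positive data by a team of $n$ inductive inference machines, with one specialist for each family. We ask whether every team can be replaced by such a division of labor, and we determine how many specialists are needed. There are three groups of results. First, if no anomalies are allowed, then an indexed family is learnable by a team of $n$ machines if and only if it is a union of $n$ learnable indexed families. Second, this equivalence fails in the presence of anomalies. Every indexed family learned by $n$ machines with $a$ anomalies is a union of
$$n(a+1)-\min\{a,b\}$$
indexed families, each learnable by one machine with $b$ anomalies, and this number is optimal for all $n$, $a$ and $b$. Third, we settle the same question for teams that make finitely many anomalies without an *a priori* bound, and for teams that are not computable. In both cases a team of two may be impossible to replace by finitely many specialists. In particular, the stratification theorem of Charikar, Pabbaraju and Tewari for list identification has no counterpart for indexed families, however many parts are allowed.

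## 1 Introduction

In Gold's [9] model of inductive inference a learner reads a *text*, that is, an infinite list of all and only the strings of an unknown language. Its guesses have to settle on a description of that language. Since the work of Angluin [1], much of the theory has been developed for *indexed families*, which are sequences of languages with a uniformly decidable membership problem (cf. Lange, Zeugmann and Zilles [14] for a survey).

Two relaxations of the model are classical. The final guess may be allowed to contain a few *anomalies* (cf. Case and Lynes [4], Lange, Grieser and Zeugmann [13]). Alternatively, the task may be given to a *team* of machines, only one of which has to succeed (cf. Smith [16], Jain and Sharma [10]). Tabe and Zeugmann [17] compared these relaxations for indexed families. They characterized learning with anomalies by tell-tale sets, and showed that $a+1$ machines are necessary and sufficient to remove the $a$ anomalies of a single machine.

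The families used in [17] to exhibit the power of teams are built in the same way. One takes several indexed families, each learnable by itself, and forms their union. Every team member is then a *specialist* for one of them. This suggests the following question, which does not seem to have been considered.

> *Is every team merely a division of labor? That is, can an indexed family learned by a team be divided into learnable indexed families, and how many are needed?*

The point is that the parts must again be indexed families. It is not hard to divide a family learned by $n$ machines into $n$ learnable *classes*. But then the specialist responsible for a given language is found only in the limit, and no specialist is given an effective list of its targets.

The closest earlier result is due to Charikar, Pabbaraju and Tewari [6]. They consider learners that need not be computable and that output lists of $n$ guesses. Their stratification theorem says that a countable class can be identified in this way if and only if it is a union of $n$ identifiable classes. Their decomposition is not effective, and it does not treat anomalies. Charikar, Kleinberg and Pabbaraju [5] use it to replace a list by a color attached to the data. Mehrotra, Saberi, Velegkas and Yi [15] show that it fails when the number of distinct examples needed must be bounded in terms of the target.

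We answer the question for all team sizes and all numbers of anomalies. For computable teams without anomalies, $n$ specialists suffice (cf. Corollary 6). If the team may make $a$ anomalies and each specialist may make $b$, then the exact number is $n(a+1)-\min\{a,b\}$ (cf. Theorem 11).

This differs from the familiar trade-off. In function learning, $n$ machines with $a$ anomalies can be replaced by $n\lceil (a+1)/(b+1)\rceil$ machines with $b$ anomalies (cf. Smith [16], Daley [7]). That number also suffices here if the specialists may be given additional languages (cf. Theorem 7). For a genuine division, however, the savings are additive instead of multiplicative. Allowing *every* specialist one more anomaly saves at most *one* specialist. For example, two machines making one anomaly may require three specialists, even if the specialists may make any finite number of anomalies.

Finally, the computability of the team is essential. There is an indexed family that two non-computable learners identify exactly, but that is not a finite union of identifiable indexed families (cf. Theorem 14).

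The proofs treat the division as an on-line coloring problem, in the spirit of recursive combinatorics (cf. Kierstead [11], Gasarch [8]). Section 2 fixes the terminology. Section 3 contains the upper bounds, and Section 4 the matching lower bound. Section 5 is devoted to unboundedly many anomalies and to non-computable learners. Section 6 summarizes the results and lists open problems.

## 2 Preliminaries

We write $\mathbb N=\{0,1,2,\dots\}$ and use $\subset$ for proper inclusion. Languages are non-empty sets of strings over a finite alphabet $\Sigma$. We order $\Sigma^*$ by length and then lexicographically, and $L[r]$ denotes the set of those among the first $r$ strings that belong to $L$. For $a\in\mathbb N$ we write $L=_aL'$ if $|L\triangle L'|\le a$, and we write $L=_*L'$ if $L\triangle L'$ is finite. We set $\min\{a,*\}=a$.

An ***indexed family*** is a sequence $\mathcal L=(L_j)_{j\in\mathbb N}$ of languages for which "$s\in L_j$" is decidable from $s$ and $j$. Its set of members is $range(\mathcal L)$. It is ***one-one*** if $L_i\ne L_j$ for $i\neq j$. A function $f$ is ***limit recursive*** if $f(i)=\lim_s f_s(i)$ for a recursive approximation $f_s(i)$, or equivalently, if $f$ is computable with an oracle for the halting problem.

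A ***text*** for $L$ is an infinite sequence $t$ whose set of entries is $L$. Its initial segment of length $y+1$ is $t_y$, and $\sigma^+$ is the set of entries of a finite sequence $\sigma$. We call $\sigma$ a sequence *over* $L$ if $\sigma^+\subseteq L$.

An ***abstract learner*** is any function from finite sequences of strings to $\mathbb N$. An ***inductive inference machine*** (abbr. IIM) is a recursive abstract learner. Requiring IIMs to be total is no restriction, since outputs can be postponed. Outputs are interpreted in a hypothesis space $\mathcal H=(H_j)_{j\in\mathbb N}$, which for IIMs has to have uniformly decidable membership.

**Definition 1. (cf. [4, 9, 16, 17])** *Let $a\in\mathbb N\cup\{*\}$. A team $(M_1,\dots,M_n)$ **infers $L$ with $a$ anomalies** with respect to $\mathcal H$ if, for every text $t$ for $L$, there is an $m$ such that $(M_m(t_y))_{y\in\mathbb N}$ converges to some $j$ with $H_j=_aL$.*

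*By $(1,n)CLIM^a$-TXT we denote the collection of all indexed families $\mathcal L$ whose languages are all inferred in this way by one team of $n$ IIMs with respect to some $\mathcal H$. If $\mathcal H=\mathcal L$ is required, we write $(1,n)PLIM^a$-TXT. The prefix $(1,1)$ is omitted.*

**Definition 2. (Angluin [1], Tabe and Zeugmann [17])** *Let $\mathcal C$ be a class of languages and $L\in\mathcal C$. A finite set $Q\subseteq L$ is an **$a$-tell-tale** for $L$ in $\mathcal C$ if all $L'\in\mathcal C$ with $Q\subseteq L'\subseteq L$ satisfy $L'=_aL$. If every $L\in\mathcal C$ has one, then $\mathcal C$ satisfies the **$a$-tell-tale condition**.*

**Proposition 1. ([1] for $a=0$; [17, Proposition 6])** *Let $a\in\mathbb N\cup\{*\}$. An indexed family $\mathcal L$ belongs to $PLIM^a$-TXT iff it belongs to $CLIM^a$-TXT iff an $a$-tell-tale for $L_j$ in $range(\mathcal L)$ can be enumerated uniformly in $j$.*

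A finite subset of $L$ that contains an $a$-tell-tale for $L$ is itself one. Hence it suffices to find a limit recursive $g$ such that $L_j[g(j)]$ is an $a$-tell-tale for $L_j$, since one can then enumerate $\bigcup_s L_j[g_s(j)]$. In particular, every indexed family with finite range belongs to $PLIM^0$-TXT.

If the range is infinite, then it has a one-one indexing. Indeed, the set of all $j$ with $L_j\ne L_i$ for every $i<j$ is recursively enumerable. Membership in $(1,n)CLIM^a$-TXT depends only on the range. Thus, in proving upper bounds, we may restrict ourselves to one-one families.

The next lemma is a version with anomalies of a claim in the proof of [17, Lemma 11]. The idea goes back to Blum and Blum [3].

**Lemma 1.** *Let a team $(M_1,\dots,M_n)$ of abstract learners infer $L$ with $a$ anomalies with respect to $\mathcal H$, and let $\sigma$ be a finite sequence over $L$. Then there are an extension $\tau$ of $\sigma$ over $L$ and an $m$ such that $H_{M_m(\tau)}=_aL$ and $M_m(\tau\psi)=M_m(\tau)$ for all finite sequences $\psi$ over $L$.*

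*Proof.* Call a member *stable* at $\tau$ if no extension of $\tau$ over $L$ changes its output. Choose an extension $\tau$ of $\sigma$ over $L$ at which as many members as possible are stable. Stability is inherited by extensions, so no further member becomes stable at any extension of $\tau$. We can therefore extend $\tau$ to a text for $L$ by alternately forcing each unstable member to change its output and appending the next string of $L$. Only stable members converge on this text. Hence one of them is correct. □

The following non-effective form of Proposition 1 is well known (cf. [1, 2]). We recall the argument.

**Proposition 2.** *A countable class is inferred with $a$ anomalies by a single abstract learner iff it satisfies the $a$-tell-tale condition.*

*Proof.* Given a learner and a language $L$, take $\tau$ from Lemma 1, and let $H$ be the language conjectured on $\tau$. Put $Q=\tau^+\cup(L\setminus H)$. If $L'$ is in the class and $Q\subseteq L'\subseteq L$, then $H=_aL'$ and $L\setminus L'\subseteq H\setminus L'$. Thus $Q$ is an $a$-tell-tale.

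Conversely, given $a$-tell-tales $Q_j$ for the members $L_j$, output the least $j$ with $Q_j\subseteq t_y^+\subseteq L_j$. On a text for $L$ this converges to the least $j$ with $Q_j\subseteq L\subseteq L_j$, and $L_j=_aL$. □

We can now formalize a division of labor.

**Definition 3.** *Let $k\ge1$ and $b\in\mathbb N\cup\{*\}$. An indexed family $\mathcal L$ belongs to $DIV^b_k$ if there are indexed families $\mathcal F^1,\dots,\mathcal F^k\in PLIM^b$-TXT such that*
$$range(\mathcal L)=range(\mathcal F^1)\cup\dots\cup range(\mathcal F^k).$$
*It belongs to $WDIV^b_k$ if this equation holds for indexed families $\mathcal F^1,\dots,\mathcal F^k$ whose ranges satisfy the $b$-tell-tale condition.*

The parts may overlap and may be indexed in any way. In the weak version $WDIV^b_k$ the specialists need not be computable. Clearly $DIV^b_k\subseteq WDIV^b_k$. Interleaving the parts into one hypothesis space shows that $DIV^b_k\subseteq(1,k)CLIM^b$-TXT.

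## 3 Replacing a Team by Specialists

We first arrange the languages of a family in a forest.

**Definition 4.** *Let $\mathcal L$ be a one-one indexed family. A non-decreasing function $g:\mathbb N\to\mathbb N$ is **separating** if, for all $i<j$, $L_j\not\subseteq L_i$ implies $L_j[g(j)]\not\subseteq L_i$. Given such a $g$, we write $i\prec j$, and call $i$ a **predecessor** of $j$, if*
$$i\neq j\quad\text{and}\quad L_i[g(i)]\subseteq L_j\subseteq L_i .$$

A limit recursive separating function always exists. A relation of this kind is used in the stratification argument of [6]. The purpose of separation is to make the predecessors of an index form a chain, much as the critical languages of Kleinberg and Mullainathan [12] do.

**Lemma 2.** *If $i\prec j$, then $i<j$ and $L_j\subset L_i$. The relation $\prec$ is transitive, and it linearly orders the predecessors of each index.*

*Proof.* Let $i\prec j$. Since $\mathcal L$ is one-one, $L_j\subset L_i$. If $j<i$, then separation would give $L_i[g(i)]\not\subseteq L_j$. Hence $i<j$.

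If $i\prec j\prec l$, then $g(i)\le g(j)$, and so $L_i[g(i)]\subseteq L_j[g(j)]\subseteq L_l\subseteq L_i$. Thus $i\prec l$.

Finally, let $i<j$ be predecessors of $l$. From $L_j[g(j)]\subseteq L_l\subseteq L_i$ and separation we get $L_j\subseteq L_i$. Moreover, $L_i[g(i)]\subseteq L_l\subseteq L_j$. Thus $i\prec j$. □

The largest predecessor of $j$ is called its *parent*. By Lemma 2, all predecessors of $j$ are reached by repeatedly passing to the parent.

Next we use the team to assign ranks. For $q\in\mathbb N$, the $q$th *block* is the set $\{q(a+1),\dots,q(a+1)+a\}$.

**Lemma 3.** *Let $a\in\mathbb N$, and let $\mathcal L\in(1,n)CLIM^a$-TXT be one-one. Then there are a limit recursive separating function $g$ and a limit recursive function $\rho:\mathbb N\to\{0,\dots,n(a+1)-1\}$ such that, whenever $i\prec j$,*

(1) *$\rho(i)<\rho(j)$, and*

(2) *if $\rho(i)$ and $\rho(j)$ lie in the same block, then $|L_i\setminus L_j|=\rho(j)-\rho(i)$.*

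*Proof.* Let $(M_1,\dots,M_n)$ infer $\mathcal L$ with respect to $\mathcal H$. Using the halting problem as an oracle, we define $\sigma_j$, $m_j$ and $g(j)$ by recursion on $j$. We maintain $\sigma_j^+\subseteq L_j[g(j)]$.

Determine the largest $p<j$ with $L_p[g(p)]\subseteq L_j\subseteq L_p$. Put $\sigma=\sigma_p$, or let $\sigma$ be empty if there is no such $p$. In either case $\sigma$ is a sequence over $L_j$. Search for a pair $(\tau,m)$ as in Lemma 1 for $L_j$ and $\sigma$, and call it $(\sigma_j,m_j)$. Both requirements of Lemma 1 are $\Pi_1$, so the oracle can test them.

Let $E_j$ be the language conjectured by $M_{m_j}$ on $\sigma_j$. Choose $g(j)$, no smaller than the earlier values of $g$, so large that $L_j[g(j)]$ contains

- the set $\sigma_j^+$,
- the finite set $L_j\setminus E_j$, and
- a string outside $L_i$, for each $i<j$ with $L_j\not\subseteq L_i$.

Then $g$ is limit recursive and separating.

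*Claim. If $i\prec j$ and $m_i=m_j$, then $|L_i\setminus L_j|\le a$.*

The sequence $\sigma_j$ extends $\sigma_i$, and it is a sequence over $L_j\subseteq L_i$. Hence $E_j=E_i$. Since $L_i\setminus E_i\subseteq L_i[g(i)]\subseteq L_j$, we obtain $L_i\setminus L_j\subseteq E_j\setminus L_j$. The latter set has at most $a$ elements, which proves the claim.

Put $\rho(j)=0$ if $j$ has no predecessor. If $j$ has the parent $p$, and $\rho(p)$ lies in the $q$th block, put
$$\rho(j)=\min\bigl\{\rho(p)+|L_p\setminus L_j|,\ (q+1)(a+1)\bigr\}.$$
This depends only on $\min\{|L_p\setminus L_j|,a+1\}$, so $\rho$ is limit recursive. Property (1) holds because $L_j\subset L_p$.

Along a descending chain of languages the sizes of the differences add up. Therefore $\rho(j)-\rho(i)\le|L_i\setminus L_j|$ whenever $i\prec j$. If $\rho(i)$ and $\rho(j)$ lie in the same block, then the minimum is attained by its first term at every step from $i$ to $j$. This gives (2).

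Suppose that $\rho(j)\ge n(a+1)$. On the path from the first predecessor of $j$ to $j$, the function $\rho$ starts at $0$ and skips no multiple of $a+1$. So this path contains $n+1$ indices of ranks $0,a+1,\dots,n(a+1)$. Two of them, say $i\prec i'$, satisfy $m_i=m_{i'}$. But $|L_i\setminus L_{i'}|\ge\rho(i')-\rho(i)\ge a+1$, contrary to the claim. □

The ranks are known only in the limit, whereas the assignment of a language to a specialist cannot be revoked. The next lemma bridges this gap. Each index may be treated wrongly finitely often, and these mistakes are absorbed by enlarging its tell-tale.

**Lemma 4.** *Let $\mathcal L$ be an indexed family, $f$ a limit recursive function, and $R$ a $\Pi_1$ predicate. Say that $i$ **conflicts with** $j$ if $i<j$ and $R(f(i),i,j)$ holds. Suppose that this implies $L_j\subset L_i$, and that for every $j$ at most $k-1$ indices conflict with $j$. Then there are a recursive function $\chi:\mathbb N\to\{1,\dots,k\}$ and a limit recursive function $h$ such that $L_i[h(i)]\not\subseteq L_j$ whenever $i$ conflicts with $j$ and $\chi(i)=\chi(j)$.*

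*Proof.* Call $i<j$ a *suspect* for $j$ at time $s$ if $R(f_s(i),i,j)$ is not refuted within $s$ steps. For fixed $j$ and all large $s$, the suspects are exactly the indices that conflict with $j$. Hence the following procedure terminates.

**Procedure $\chi$:** "Given $j$, compute $\chi(0),\dots,\chi(j-1)$. Find the least $s\ge j$ at which $j$ has at most $k-1$ suspects. Let $\chi(j)$ be the least color that none of these suspects has."

Let $\mu(i)$ be the least number such that $f_s(i)=f(i)$ for all $s\ge\mu(i)$. The function $\mu$ is limit recursive. If $i$ conflicts with $j$ and $j\ge\mu(i)$, then $i$ is a suspect when $j$ is colored, and so $\chi(i)\ne\chi(j)$. It therefore suffices to let $h(i)$ be the least $r$ such that $L_i[r]\not\subseteq L_j$ for all $j<\mu(i)$ with $L_i\not\subseteq L_j$. □

**Theorem 5.** *Let $n\ge1$, $a\in\mathbb N$, $b\in\mathbb N\cup\{*\}$, and $k=n(a+1)-\min\{a,b\}$. Then*
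$$(1,n)CLIM^a\text{-}TXT\subseteq DIV^b_k .$$
*For a one-one family, the parts can be obtained from a recursive partition of its indices.*

*Proof.* Let $\mathcal L$ be one-one, and take $g$ and $\rho$ from Lemma 3. Let $i$ conflict with $j$ if $i\prec j$ and $\rho(i)<k-1$. Given the pair $f(i)=\langle g(i),\rho(i)\rangle$, this is a $\Pi_1$ condition. The predecessors of $j$ have pairwise distinct ranks, so at most $k-1$ of them conflict with $j$. Take $\chi$ and $h$ from Lemma 4. Every non-empty class $\{L_j\mid\chi(j)=c\}$ is the range of an indexed family.

We show that $Q_i=L_i[\max\{g(i),h(i)\}]$ is a $b$-tell-tale for $L_i$ in its class. Let $j\ne i$, $\chi(j)=\chi(i)$ and $Q_i\subseteq L_j\subseteq L_i$. Then $i\prec j$, and by the choice of $h$, the index $i$ does not conflict with $j$. Consequently,
$$(n-1)(a+1)\le k-1\le\rho(i)<\rho(j)\le n(a+1)-1 .$$
Both ranks thus lie in the same block, and Lemma 3 yields
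$$|L_i\setminus L_j|=\rho(j)-\rho(i)\le n(a+1)-k=\min\{a,b\}.$$
By Proposition 1 and the remark following it, every part belongs to $PLIM^b$-TXT. □

For exact learning, this answers our question affirmatively.

**Corollary 6.** *For all $n\ge1$, $(1,n)CLIM^0\text{-}TXT=DIV^0_n$.*

Before proving Theorem 5 optimal, we note that fewer specialists suffice if they may be given languages outside the family. A wrong assignment can then be made harmless afterwards.

**Theorem 7.** *Let $a,b\in\mathbb N$ with $b\le a$, let $\mathcal L\in(1,n)CLIM^a$-TXT, and let $\#\notin\Sigma$. Then $range(\mathcal L)$ is contained in the union of the ranges of $n\lceil(a+1)/(b+1)\rceil$ indexed families over $\Sigma\cup\{\#\}$, each of which belongs to $PLIM^b$-TXT.*

*Proof.* Let $\mathcal L$ be one-one, and take $g$ and $\rho$ from Lemma 3. Cut each of the first $n$ blocks into $\lceil(a+1)/(b+1)\rceil$ intervals of at most $b+1$ numbers. For each interval $I$ define an indexed family $\mathcal F^I$ as follows. Put $F^I_{\langle j,s\rangle}=L_j$ if $\rho_r(j)\in I$ for all $r\ge s$. Otherwise put $F^I_{\langle j,s\rangle}=L_j\cup\{\#^{1+\langle j,s,r\rangle}\}$, where $r\ge s$ is least with $\rho_r(j)\notin I$. Membership is uniformly decidable, and $L_j$ occurs in $\mathcal F^I$ if and only if $\rho(j)\in I$.

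For the index $\langle j,s\rangle$, enumerate $\bigcup_rL_j[g_r(j)]$, together with the additional string if there is one. An additional string belongs to only one language of $\mathcal F^I$, so in that case we obtain a $0$-tell-tale. Otherwise $\rho(j)\in I$, and every proper sublanguage in $\mathcal F^I$ containing the enumerated set is some $L_l$ with $j\prec l$ and $\rho(l)\in I$. Then $|L_j\setminus L_l|\le b$ by Lemma 3. Now Proposition 1 applies. □

## 4 The Number of Specialists Is Optimal

All remaining lower bounds on the number of specialists come from one construction. Its parameters are a number $K\ge1$ and a function $\delta(q,r)\in\mathbb N\cup\{\infty\}$, defined for $0\le q<r\le K$.

The idea is to offer a descending chain of languages, each lacking one more string than the previous one. We wait until the newest language is claimed by one of $K$ would-be specialists. As soon as a specialist claims two languages of the chain, we shrink the second one further and start again from the first.

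We use strings over a single letter. The *point* $p(e,y)$ is the string of length $2^{e+1}(2y+1)$, and $P_e=\{p(e,y)\mid y\in\mathbb N\}$. The strings of odd length are called *marks*. We fix a recursive bijection $(e,v,s)\mapsto m(e,v,s)$ from triples onto the marks, where $e,s\in\mathbb N$ and $v$ is a finite sequence of numbers.

Each $e$ codes a tuple $(e_1,\dots,e_K)$ of programs, and has its own *module*. The module creates *nodes*, which are strictly increasing finite sequences $v$ of positive integers. We write $|v|$ for the length of $v$, $top(v)$ for its last entry ($0$ if $v$ is empty), and $u\sqsubseteq v$ if $u$ is a prefix of $v$. A *child* of $v$ is a node of the form $v\cdot x$. When $v$ is created, it receives the language
$$X_v=P_e\setminus\{p(e,y)\mid y\text{ occurs in }v\},$$
which may later be changed as described below. We suppress $e$ in this notation. Every completed stage designates one node as its *pivot*.

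**Module $e$:** "Run Stages $0,1,2,\dots$ in turn.

**Stage $x$:**

(A) If $x=0$, create the empty node $v$. If $x>0$, let $w$ be the pivot of Stage $x-1$. Wait until program $e_{c(w)}$ halts on $(i(w),p(e,x))$ with output $1$, and then create $v=w\cdot x$.

(B) Search for $c\in\{1,\dots,K\}$ and $i\in\mathbb N$ such that, for all $y\le x$, program $e_c$ halts on $(i,p(e,y))$, with output $0$ if $y$ occurs in $v$ and with output $1$ otherwise. Put $c(v)=c$ and $i(v)=i$. Call $c(v)$ the *color* of $v$.

(C) If no proper prefix of $v$ has the color $c(v)$, make $v$ the pivot. Otherwise, let $w$ be the proper prefix with this color. Make $w$ the pivot, and declare $v$ a *witness* for $w$. Let $s\ge x$ be the number of computation steps made by the module so far. Delete from $X_v$ all points $p(e,y)$ with $s<y\le s+\delta(|w|,|v|)$. Finally, for every $w'$ with $w\sqsubset w'\sqsubset v$ and every witness $u$ for $w'$, add the mark $m(e,u,s)$ to $X_u$."

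A module may wait forever in (A) or (B).

The prefixes of the current pivot form the *active path*. By induction, their colors are pairwise distinct. Hence $w$ in (C) is unique, pivots have length at most $K-1$, and all nodes have length at most $K$. A node that leaves the active path never returns to it. The witnesses for a node are marked exactly when that node leaves the active path. A witness is never a pivot, so it has no children. Only the languages of witnesses are ever changed.

The set of pairs $(e,v)$ such that Module $e$ creates $v$ is infinite and recursively enumerable. Membership of $p(e,y)$ in $X_v$ is settled by the changes made up to time $y$, and membership of $m(e,v,s)$ by those made at time $s$. So the final languages $X_v$ of all modules form an indexed family, which we call $\mathcal L(K,\delta)$. All its languages are regular, being finite or finite variants of some $P_e$.

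Put $T_v=\{p(e,y)\in X_v\mid y\le top(v)\}$. A node with infinitely many children is called a *hub*. Tell-tales in the following lemma are taken in $range(\mathcal L(K,\delta))$.

**Lemma 8.** *Consider Module $e$.*

(1) *If a language of $\mathcal L(K,\delta)$ agrees with $X_v$ on $p(e,0),\dots,p(e,top(v))$, then it equals $X_u$ for a node $u\sqsupseteq v$ of this module. This applies in particular to every language $X$ of the family with $T_v\subseteq X\subseteq X_v$.*

(2) *If $v$ is not a hub, then $X_v$ has a $0$-tell-tale.*

(3) *There is at most one hub, and there is one if all stages are completed.*

(4) *Let $w$ be the hub. Every witness $v$ for $w$ satisfies $X_v\subset X_w$ and*
$$|X_w\setminus X_v|=|v|-|w|+\delta(|w|,|v|).$$
*Every finite subset of $X_w$ is contained in $X_v$ for some witness $v$ for $w$. Every witness that extends $w$ and is never marked is a witness for $w$.*

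*Proof.* (1) The language contains $p(e,0)$, so it is some $X_u$ of Module $e$. List the numbers $y$ with $p(e,y)\notin X_u$ in increasing order. This list begins with $u$, and by assumption it also begins with $v$. So $u$ and $v$ are comparable. If $u\sqsubset v$, then $u$ has a child and is not a witness. But then $p(e,top(v))\in X_u$, a contradiction.

(2) Let $r$ be the maximum of $top$ over $v$ and its children, and let $Q=\{p(e,y)\in X_v\mid y\le r\}$. By (1), a language between $Q$ and $X_v$ is some $X_u$ with $u\sqsupseteq v$. If $u\neq v$, then $u$ extends a child $v\cdot x$. In that case $v$ is not a witness, so $p(e,x)\in Q\setminus X_u$, which is impossible.

(3) A node is a hub if and only if it is the pivot of infinitely many stages. Such a node never leaves the active path. Two different hubs would thus be comparable, and the longer one would be off the path whenever the shorter one is the pivot. This proves uniqueness.

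If all stages are completed, let $q$ be the least length that occurs infinitely often among the pivots. From some stage on, all pivots have length at least $q$. Successive pivots are comparable, so these pivots share their prefix of length $q$. This prefix is a hub.

(4) Since $w$ never leaves the active path, its witnesses are never marked. The first assertion follows.

Each time $w$ becomes the pivot, except the first time, a new witness $v$ for $w$ is declared. It extends the most recent child $w\cdot x$ of $w$. Thus $X_v$ contains all points $p(e,y)\in X_w$ with $y<x$, and these values of $x$ are unbounded. This is the second assertion.

Finally, let $u\sqsupset w$ be a witness for $w'$. Then $w'\sqsupseteq w$, since otherwise $w$ would leave the active path. If $w'\ne w$, then $w'$ has left the path by the next time $w$ is the pivot, and so $u$ is marked. □

**Lemma 9.** *Let $b\in\mathbb N$ and $r-q+\delta(q,r)>b$ for all $q<r\le K$, or let $b=*$ and $\delta\equiv\infty$. Then $\mathcal L(K,\delta)\notin WDIV^b_K$.*

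*Proof.* Let $\mathcal F^c=(F^c_i)_{i\in\mathbb N}$, $c=1,\dots,K$, be indexed families whose ranges have the union $range(\mathcal L(K,\delta))$. Let $e_c$ be a program deciding membership for $\mathcal F^c$, and consider the module of $e=\langle e_1,\dots,e_K\rangle$.

*Claim. Every node $v$ that receives a color satisfies $F^{c(v)}_{i(v)}=X_v$.*

The language $F^{c(v)}_{i(v)}$ belongs to the family. By (B) and Lemma 8(1), it equals some $X_u$ with $u\sqsupseteq v$. If $u\ne v$, then $u$ extends a child $v\cdot x$, and $p(e,x)\notin X_u$. But (A) creates this child only after verifying that $p(e,x)\in F^{c(v)}_{i(v)}$. The claim follows.

The search in (B) always succeeds, because $X_v$ occurs in some $\mathcal F^c$. The wait in (A) always ends. Indeed, the pivot $w$ is not a witness and $x>top(w)$, so $p(e,x)\in X_w=F^{c(w)}_{i(w)}$. Hence all stages are completed, and there is a hub $w$.

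All witnesses for $w$ have the color $c(w)$. By the claim, their languages occur in $\mathcal F^{c(w)}$, and so does $X_w$. By Lemma 8(4), $X_w$ has no $b$-tell-tale in $range(\mathcal F^{c(w)})$. □

It remains to show that a small team can learn the family just constructed.

**Theorem 10.** *Let $n\ge 1$, $a\in\mathbb N$, $b\in\mathbb N\cup\{*\}$, and $1\le K<n(a+1)-\min\{a,b\}$. Then there is an indexed family of regular languages that belongs to $(1,n)PLIM^a$-TXT and to $DIV^0_{K+1}$, but not to $WDIV^b_K$.*

*Proof.* Let $\delta\equiv b$ if $b\in\mathbb N$, and $\delta\equiv\infty$ if $b=*$. Put $\mathcal L=\mathcal L(K,\delta)$. By Lemma 9, $\mathcal L\notin WDIV^b_K$.

Group the languages $X_v$ according to $|v|\in\{0,\dots,K\}$. Each non-empty group is the range of an indexed family, and by Lemma 8(1), $T_v$ is a $0$-tell-tale for $X_v$ in its group. Hence $\mathcal L\in DIV^0_{K+1}$.

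We now define a team $(M_0,\dots,M_{n-1})$. Whenever no instruction applies, a machine outputs $0$.

**IIM $M_q$:** "Given $t_y$, check whether it contains a mark $m(e,u,s)$. If so, and Module $e$ creates $u$ within $y$ steps, output the index of $X_u$.

If there is no mark, read $e$ off the first point in $t_y$. Put $\ell=q(a+1)$, and let $x_1<\dots<x_\ell$ be the $\ell$ least positive numbers $x$ with $p(e,x)\notin t_y^+$. Simulate Module $e$ for $y$ steps. If some prefix of $(x_1,\dots,x_\ell)$ has been declared a witness, output the index of its language. Otherwise, if the node $(x_1,\dots,x_\ell)$ has been created, output the index of its language."

At most one of these prefixes can be a witness, since witnesses have no children.

Let $t$ be a text for $X_v$. If $X_v$ contains a mark, then all machines converge to its index. So assume that it contains none. For $r\le\min\{\ell,|v|\}$, the number $x_r$ converges to the $r$th entry of $v$. There are three cases.

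*Case 1. $v$ is not a witness.*

Let $q=\lfloor|v|/(a+1)\rfloor$. Since $|v|\le K<n(a+1)$, we have $q\le n-1$. No prefix of $v$ is a witness. Thus $M_q$ converges to the index of $X_u$, where $u$ is the prefix of $v$ of length $q(a+1)$. We have $|X_u\triangle X_v|=|v|-|u|\le a$.

*Case 2. $v$ is a witness and $|v|\le(n-1)(a+1)$.*

Eventually $v$ is a prefix of the sequence computed by $M_{n-1}$, and the simulation shows that $v$ is a witness. From then on, $M_{n-1}$ outputs the index of $X_v$.

*Case 3. $v$ is a witness and $|v|>(n-1)(a+1)$.*

Then $(n-1)(a+1)<K<n(a+1)-\min\{a,b\}$, which forces $b<a$. Hence $K+b\le n(a+1)-1$. The machine $M_{n-1}$ converges to the index of $X_u$, where $u$ is the proper prefix of $v$ of length $(n-1)(a+1)$. We obtain
$$|X_u\triangle X_v|=|v|-|u|+b\le K+b-(n-1)(a+1)\le a .$$

Thus $\mathcal L\in(1,n)PLIM^a$-TXT. □

Theorems 5 and 10 combine into our main result.

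**Theorem 11.** *For all $n,k\ge1$, $a\in\mathbb N$ and $b\in\mathbb N\cup\{*\}$, the following are equivalent.*

(i) *$k\ge n(a+1)-\min\{a,b\}$.*

(ii) *$(1,n)CLIM^a\text{-}TXT\subseteq DIV^b_k$.*

(iii) *$(1,n)PLIM^a\text{-}TXT\subseteq WDIV^b_k$.*

*Proof.* Theorem 5 shows that (i) implies (ii). Clearly (ii) implies (iii). If (i) fails, then Theorem 10 with $K=k$ refutes (iii). □

Taking $b=a$, we see that $(n-1)(a+1)+1$ specialists are needed in general. This number equals $n$ only in the following cases.

**Corollary 12.** *Let $n\geq 1$ and $a\in\mathbb N$. Then $(1,n)CLIM^a\text{-}TXT=DIV^a_n$ if and only if $n=1$ or $a=0$.*

The last assertion of Theorem 5 was stated for one-one families. It fails in the presence of repetitions, so re-indexing cannot be avoided in general.

**Theorem 13.** *There is a family $\mathcal L\in(1,2)PLIM^0$-TXT such that, for every recursive function $\chi$ with finite range, some class $\{L_j\mid\chi(j)=c\}$ violates the $*$-tell-tale condition.*

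*Proof.* Let $\varphi_e$ be the $e$th partial recursive function. Given $\langle e,x\rangle$, search for a $y<x$ such that $\varphi_e(\langle e,y\rangle)$ and $\varphi_e(\langle e,x\rangle)$ are defined and equal. If the search succeeds after $s$ steps, put $L_{\langle e,x\rangle}=\{p(e,z)\mid z\le x+s\}$. Otherwise put $L_{\langle e,x\rangle}=P_e$. This defines an indexed family.

One machine reads $e$ off the data and outputs $\langle e,0\rangle$, an index of $P_e$. A second machine outputs the least $j\le y$ with $L_j[y]\subseteq t_y^+\subseteq L_j$, and thereby identifies all finite members.

If $\chi=\varphi_e$ has finite range, then infinitely many indices $\langle e,x\rangle$ share a color. The first of them describes $P_e$. The others describe arbitrarily long finite initial parts of $P_e$. □

## 5 Unboundedly Many Anomalies and Non-Computable Teams

Theorem 11 assumes that the team is computable and that its anomalies are bounded in advance. A single family shows that neither assumption can be dropped.

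**Theorem 14.** *There is an indexed family $\mathcal L$ of regular languages such that*

(1) *$\mathcal L\in(1,2)PLIM^*$-TXT,*

(2) *$range(\mathcal L)$ is a union of two classes satisfying the $0$-tell-tale condition, and hence is inferred without anomalies by two abstract learners, and*

(3) *$\mathcal L\notin WDIV^*_k$ for every $k$.*

*Proof.* Carry out the construction of Section 4 with $\delta\equiv\infty$. This time let $e$ range over the codes of all non-empty finite tuples, and let Module $e$ use the length of its tuple as $K$. The proofs of Lemmas 8 and 9 concern one module at a time, and so they remain valid. This gives (3).

The languages of witnesses are now finite, and they are identified by the second machine in the proof of Theorem 13. Every other language of Module $e$ is a finite variant of $P_e$, the language of the empty node. These languages are inferred by a machine that reads $e$ off the data and outputs the index of $P_e$. This gives (1).

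By Lemma 8(3), the languages of hubs belong to different modules, so they are pairwise disjoint. Hence they form a class satisfying the $0$-tell-tale condition. By Lemma 8(2), the remaining languages form such a class, too. Now Proposition 2 gives (2). □

By (2), this family is identifiable with lists of size two in the sense of [6]. By (3), its stratification cannot be carried out with any finite number of indexed families. Corollary 6 shows that this obstacle disappears when the team is computable.

It remains to consider a single abstract learner making $a$ anomalies. By Proposition 2, one part suffices if $b\ge a$. For $b<a$ a computable learner needs $a-b+1$ specialists. An abstract learner turns out to need $a+1$, whatever the value of $b<a$.

**Theorem 15.** *Let $a\in\mathbb N$ with $a\ge1$. Every indexed family whose range satisfies the $a$-tell-tale condition belongs to $WDIV^0_{a+1}$. Some such family does not belong to $WDIV^{a-1}_a$.*

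*Proof.* For the first assertion, let $\mathcal L$ be one-one, and let $g$ be a limit recursive separating function. Let $i$ conflict with $j$ if $i\prec j$ and $|L_i\setminus L_j|\le a$. Given $g(i)$, this is a $\Pi_1$ condition. By Lemma 2, the predecessors of $j$ describe a strictly descending chain of proper supersets of $L_j$. So at most $a$ of them conflict with $j$. Take $\chi$ and $h$ from Lemma 4 with $k=a+1$.

Let $Q$ be the union of $L_i[\max\{g(i),h(i)\}]$ and an $a$-tell-tale for $L_i$. If $Q\subseteq L_j\subset L_i$, then $i$ conflicts with $j$, and $L_i[h(i)]\subseteq L_j$. Hence $\chi(i)\ne\chi(j)$. Thus every color class satisfies the $0$-tell-tale condition.

For the second assertion, take $K=a$ and $\delta(q,r)=a-(r-q)$. By Lemma 9, $\mathcal L(K,\delta)\notin WDIV^{a-1}_a$. In view of Lemma 8(2), we only have to find an $a$-tell-tale for the language of each hub $w$.

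We claim that $T_w$ is one. A language between $T_w$ and $X_w$ is some $X_u$ with $u\sqsupseteq w$, and it contains no mark. If $u$ is not a witness, then $|X_w\setminus X_u|=|u|-|w|\le a$. Otherwise, by Lemma 8(4), $u$ is a witness for $w$ and $|X_w\setminus X_u|=a$. □

Finally, let $n=1$ and $a=*$. For $b=*$ one part suffices. For finite $b$ there is no uniform bound, because $PLIM^{a'}\text{-}TXT\subseteq PLIM^*\text{-}TXT$ for all $a'\in\mathbb N$, and the bound $a'+1-\min\{a',b\}$ of Theorem 11 tends to infinity with $a'$.

Figure 1 collects the results. It displays the least $k$ such that every indexed family inferred by $n$ learners with $a$ anomalies is a union of $k$ indexed families, each inferred with $b$ anomalies by one learner of the same kind. The symbol $\infty$ means that there is no such $k$.

| | IIMs | abstract learners |
|---|---|---|
| $n=1$, $a\le b$ | $1$ | $1$ |
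| $n=1$, $b<a$, $a\in\mathbb N$ | $a-b+1$ | $a+1$ |
| $n=1$, $b\in\mathbb N$, $a=*$ | $\infty$ | $\infty$ |
| $n\ge2$, $a\in\mathbb N$ | $n(a+1)-\min\{a,b\}$ | $\infty$ |
| $n\ge2$, $a=*$ | $\infty$ | $\infty$ |

**Figure 1:** The number of specialists needed to replace a team.

## 6 Conclusion

We have determined when a team that learns an indexed family from positive data can be replaced by specialists, and how many are needed. A computable team that learns exactly is always equivalent to a division of labor of the same size. Once anomalies are allowed, a team of two or more machines is strictly stronger than the same number of specialists. The reason is visible in the proofs. A language has to be assigned before it is known how many strings it lacks, and this number may still grow after the assignment.

Several problems remain open. First, one may divide a team into smaller teams, asking for parts that belong to $(1,m)PLIM^b$-TXT. We have determined the exact number of parts only for $m=1$. Second, our bounds concern the worst case, and we do not have a tell-tale characterization of the individual families in $DIV^b_k$ for $b\ge1$ and $k\ge2$. Third, we do not know whether the additional letter in Theorem 7 can be avoided.
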